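# PAC Learning with Improvements from $\sqrt d$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a homogeneous halfspace to error $\epsilon$ under the uniform distribution on the sphere in $\mathbb R^d$ takes order $d/\epsilon$ examples. Now suppose that the points are agents who will improve by an angle of up to $r$ in order to be accepted. Attias et al. showed that about $d/r$ examples then give *zero* error. How much can a learner save by tolerating a small error?

We show that it can save a factor of $\sqrt d$. For $1/\sqrt d\le r\le1$, the sample complexity at constant confidence is
$$\Theta\Big(\frac{\sqrt{d\cdot\min\{d,\log(1/\epsilon)\}}}{r}\Big).$$
The saving requires classifiers that have false positives: without them, even error $1/4$ takes $\Omega(d/r)$ examples. For fixed $r$ and $\epsilon$, the $\sqrt d$ rate extends to all spherically convex sets, a class of infinite VC dimension. For both classes we determine the exact minimax learning curve as $d\to\infty$. It is attained by averaging the examples and publishing a single high threshold.

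## 1 Introduction

In PAC learning with improvements [ABN+25], a learner publishes a classifier, and rejected agents may change their features within some budget in order to be accepted. The change is real, so each agent is judged by the true label of the point where it ends up. An agent with several accepted destinations is assumed to pick the worst one. This seems to favor conservative learners, who accept only points known to be positive. Such a learner achieves zero error for halfspaces on the sphere, but needs at least as many examples as there are features, up to a constant.

We ask whether improvement makes accurate classification possible with far fewer examples than features. Consider an employer who has seen $m\ll d$ past applicants. The average of the successful ones gives a score direction $u$ whose correlation with the true direction is only $\kappa\approx\sqrt{m/d}$. As a predictor, this score is barely better than a coin. But the employer can set the bar so high that applicants must spend nearly their whole budget $r$ moving toward $u$. Each then gains about $\kappa r$ in true qualification, which can be much more than it lacked.

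The danger comes from applicants with effort to spare. Initial scores vary by about $1/\sqrt d$. An applicant with that much of a head start can stray sideways by $\sqrt{r/\sqrt d}$ and still pass. The gain outweighs the sideways move once $m\gtrsim\sqrt d/r$. Our main technical result is that no classifier of any shape does better.

Our results are the following.

- In Section 3, we show that learners without false positives need $\Omega(d/r)$ examples even for constant error.
- In Section 4, we learn every spherically convex set from $O\big(\sqrt{d\log(1/\epsilon)}/(r\epsilon^3)\big)$ examples in linear time, provided $r\sqrt d\ge\mathrm{poly}(1/\epsilon)$.
- In Section 5, we determine the sample complexity for halfspaces up to constant factors, from constant error down to zero error.
- In Section 6, we find the limit of the minimax expected loss with $\alpha\sqrt d$ examples and fixed $r$, for halfspaces and for convex sets. For instance, 5% error on halfspaces takes about $11.3\sqrt d\cot r$ examples as $d\to\infty$.

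**Related Work.** The closest result is the $\tilde O(d/r)$ zero-error bound of Attias et al. [ABN+25, Section 4.3]. They also observe that a shifted halfspace achieves it, and give no lower bound for this problem. Sharma and Sun [SS25] characterize proper learnability, study label noise, and show that memorization learns arbitrary concepts when the distribution is covered by small balls. On the sphere, this last bound is exponential in $d$. Ashkezari and Ben-David [AB26] study the online problem. Shrivastava et al. [SAR+26] obtain bounds linear in $d$ in a model with decomposable costs.

Our algorithm combines two familiar ideas: averaging labeled examples [Ser99], and raising a threshold by the agents' whole budget [HMPW16]. The counting argument of Section 3 is in the style of Long's $\Omega(d/\epsilon)$ bound [Lon95]. Our main lower bounds use the Maurey–Pisier Gaussian rotation [Pis86]. Perturbing a Gaussian field to find many near-maximizers is an idea from the theory of multiple peaks [Cha14, DEZ15]. Here the perturbation is the part of the target that the sample leaves unknown.

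## 2 Formal Setting: Improvements on the Sphere

The instance space is the unit sphere in $\mathbb R^d$, with uniform distribution $\sigma$. The improvement set $\Delta(x)$ consists of the points within angle $r<\pi/2$ of $x$. We identify the target with its positive region $K$, and a hypothesis with its positive region $P$, which may be any Borel set. As in [ABN+25], an agent $x$ is *misclassified* if

1. $x\in P\setminus K$; or
2. $x\notin P$ and $\Delta(x)$ meets $P\setminus K$; or
3. $x\in K$ and $\Delta(x)\cap P=\emptyset$.

We write $\mathrm{Loss}(P,K)$ for the measure of the misclassified agents. A learner, possibly randomized, receives i.i.d. uniform points labeled by $K$. The *sample complexity* of a class is the least sample size with which some learner achieves loss at most $\epsilon$ with probability at least $1-\delta$, for every target in the class.

Let $\mathcal H$ be the class of halfspaces $H_w=\{x:\langle w,x\rangle\ge0\}$. Let $\mathcal C$ be the class of intersections of nonempty families of halfspaces, which we call *convex sets*. For $K\in\mathcal C$, let $K^*$ be the set of unit vectors $w$ with $K\subseteq H_w$. The *depth* of a unit vector $u$ is $\min_{w\in K^*}\langle w,u\rangle$. Given $u$, the *latitude* of a point $x$ is $\arcsin\langle u,x\rangle$.

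We often regard $K$ and $P$ as cones and draw examples and agents from $N(0,I_d)$. This changes nothing, because the learner can generate the radii itself. We say that $x$ *reaches* a unit vector $y$ if $\langle x,y\rangle>|x|\cos r$, and we write $\bar P$ for the closure of $P$.

**Remark 2.1.** If $x\notin P$ reaches some $y\in\bar P$ with $\langle w,y\rangle<0$ for some $w\in K^*$, then $x$ is misclassified. Also, almost every agent that reaches no point of $\bar P$ has $\Delta(x)\cap P=\emptyset$. Indeed, the set of points at distance exactly $r$ from $\bar P$ has no Lebesgue density point, so it is null.

Throughout, $c,C$ denote positive universal constants, $\Phi$ is the standard normal distribution function, and $x_L$ is the projection of $x$ on a subspace $L$. We use spherical and Gaussian isoperimetry and the resulting concentration bounds [Led01]. In particular, $\sigma\{x:\langle u,x\rangle>t\}\le e^{-dt^2/2}$ for $t\ge0$. A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\sin^{d-1}\vartheta$. Learners and choices of maximizers are measurable.

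## 3 Separating Conservative from Unrestricted Learners

We start with a lower bound for any learner whose output pins down the target.

**Lemma 3.1.** *Let $d$ be sufficiently large and $0<\vartheta\le1.1$. Suppose each hypothesis counts as a success only for a set of targets $w$ of measure at most $\sin^{d-1}\vartheta$. Then a learner that succeeds with probability at least $1/2$ for every $H_w$ needs $m\ge cd/\vartheta$ examples.*

*Proof.* Draw $w$ uniformly, and fix the unlabeled sample and the learner's coins. The learner has one output for each labeling. By [Cov65], the number of labelings is at most
$$N=\min\Big\{2^m,\ 2\Big(\frac{e\max\{m,d-1\}}{d-1}\Big)^{d-1}\Big\}.$$
Hence $N\sin^{d-1}\vartheta\ge1/2$. The first term gives $m\ge cd$. If $\vartheta<1/(4e)$, the second gives $m\ge(d-1)/(4e\vartheta)$. ∎

**Theorem 3.2 (Conservative learners).** *Let $d$ be sufficiently large and $1/\sqrt d\le r\le1$. Suppose that for every $w$, with probability at least $1/2$, a learner outputs $P\subseteq H_w$ with $\mathrm{Loss}(P,H_w)\le1/4$. Then it uses $\Omega(d/r)$ examples.*

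*Proof.* Fix $P$, and suppose the set $U$ of targets for which it succeeds is nonempty. Then at least a quarter of all agents lie within angle $r$ of $P$. Every point of $-U$ is at angle at least $\pi/2$ from $P$. So the open $(\pi/2-r)$-neighborhood of $-U$ has measure at most $3/4$.

Let $U$ have the measure of a cap of radius $\vartheta$. By isoperimetry, a cap of radius $\vartheta+\pi/2-r$ has measure at most $3/4$. This gives $\vartheta\le r+2/\sqrt d\le\min\{3r,1.1\}$, and Lemma 3.1 applies. ∎

For conservative learners, constant error is therefore as expensive as zero error. The next section shows that other learners can do much better.

## 4 PAC Learning of Convex Concepts

### 4.1 Warm-up: Setting a High Bar

An agent that spends most of its budget moving toward a direction of positive depth ends up in $K$. Below, $\mathrm{dist}$ is angular distance.

**Lemma 4.1.** *Let $u$ have depth at least $\kappa\ge0$. Let $x$ have latitude $\varphi\in(-\pi/2,\pi/2)$, and let $y\in\Delta(x)$ have latitude $\psi\in[0,\pi/2)$. Then $y\in K$ whenever*
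$$\kappa\tan\psi\ \ge\ \mathrm{dist}(x,K)+|\varphi|+\sqrt{\frac{2(r+\varphi-\psi)\sin r}{\cos\varphi\cos\psi}}.\tag{1}$$

*Proof.* Write $x=u\sin\varphi+e\cos\varphi$ and $y=u\sin\psi+e'\cos\psi$, with unit vectors $e,e'\perp u$. Then
$$\cos r\le\langle x,y\rangle=\cos(\psi-\varphi)-\tfrac12|e-e'|^2\cos\varphi\cos\psi.$$
Since $|\psi-\varphi|\le r$, concavity gives $\cos(\psi-\varphi)\le\cos r+(r+\varphi-\psi)\sin r$. So $|e-e'|$ is at most the square root in (1). For every $w\in K^*$,
$$\langle w,y\rangle/\cos\psi\ge\kappa\tan\psi+\langle w,x\rangle-|x-e|-|e-e'|\ge0.\qquad∎$$

### 4.2 Finding a Direction by Averaging

For $K\in\mathcal C$, let $\zeta_K=\mathbb E[g\mathbf 1_K(g)]$, where $g\sim N(0,I_d)$. A *wedge* is an intersection of two halfspaces, which may coincide. Put
$$\gamma(\mu)=\frac{\sin^2(\pi\mu)}{\sqrt{2\pi}}\ \ge\ \mu^2\qquad(0<\mu\le1/2).$$

**Lemma 4.2.** *If $K\in\mathcal C$ has measure $\mu>0$, then $\langle w,\zeta_K\rangle\ge\gamma(\mu)$ for all $w\in K^*$. Equality holds if $K$ is a wedge $H_w\cap H_{w'}$.*

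**Lemma 4.3.** *Let $K\in\mathcal C$ have measure $\mu>0$, and let $x_1,\dots,x_m$ be Gaussian examples with labels $f_i\in\{0,1\}$. For fixed $\rho\in[0,1]$, put $V=\sum_i(f_i-\rho)x_i$ and $v^2=\mu(1-\mu)+(\mu-\rho)^2$. Then:*

- *$\mathbb E\sup_{w\in K^*}|\langle w,V-m\zeta_K\rangle|\le C\sqrt{m\log(1/\mu)}$;*
- *$|V-m\zeta_K|^2$ has mean $m(v^2d-|\zeta_K|^2)$ and variance at most $C(md^2+m^2d)$;*
- *$|\zeta_K|\le\mu\sqrt{2\log(1/\mu)}$.*

Both lemmas are proved in Appendix A. The first bound in Lemma 4.3 depends neither on $d$ nor on the number of facets. This is why arbitrary convex sets behave like halfspaces here.

**Theorem 4.4 (Convex sets).** *Let $\epsilon,\delta\in(0,1/2)$, $r\le1$ and $\mu_0\in[\epsilon/4,1/2]$. Suppose that $r\sqrt d\ge C\mu_0^{-2}\log(1/\mu_0)\sqrt{\log(1/\epsilon)}$. Then convex sets of measure at least $\mu_0$ are learnable with improvements from*
$$O\Big(\frac{\sqrt{d\log(1/\epsilon)}}{r\mu_0^3}\log\frac1\delta\Big)$$
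*examples, with $O(d)$ operations per example. For $\mu_0=\epsilon/4$, the same holds for all of $\mathcal C$.*

*Proof.* Let $\mu=\sigma(K)\ge\mu_0$. By concentration, there is $a=\Theta(\sqrt{\log(1/\epsilon)/d})$ such that, for any $u$, all but an $\epsilon$ fraction of agents satisfy $|\varphi|\le a$ and $\mathrm{dist}(x,K)\le a$. Our assumption gives $a\le r/10$.

Suppose $u$ has depth at least $5\sqrt{a/r}$, and accept the points of latitude at least $r-a$. Each of the agents above can move to an accepted point, and every such destination has $\psi\in[r-a,r+a]$. Since $\cos\varphi\cos\psi\ge0.4$, the right side of (1) is at most $2a+\sqrt{10ra}<4\sqrt{ra}$. The left side is at least $4.5\sqrt{ra}$. So the loss is at most $\epsilon$.

To find $u$, take a batch of $m=\lceil C'\sqrt{d\log(1/\epsilon)}/(r\mu_0^3)\rceil$ examples, with $C'$ large, and form $V$ with $\rho=0$. As $\sqrt d/r\ge r\sqrt d$, this $m$ exceeds a large multiple of $\mu^{-4}\log(1/\mu)$. By Lemmas 4.2 and 4.3 and Markov's inequality, with probability at least $3/4$,
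$$\min_{w\in K^*}\langle w,V\rangle\ge m\mu^2/2,\qquad |V|\le m\mu\sqrt{2\log(1/\mu)}+\sqrt{8m\mu d}.$$
In that case $V/|V|$ has depth at least
$$c\min\Big\{\mu/\sqrt{\log(1/\mu)},\ \sqrt{m\mu^3/d}\Big\}\ge10\sqrt{a/r}.$$
Moreover, $V$ always lies in the cone $K$. Sum the vectors $V/|V|$ over $O(\log(1/\delta))$ batches, omitting any with $V=0$, and normalize. With probability $1-\delta/2$, at least half the batches succeed, and the result has depth at least $5\sqrt{a/r}$.

For the last claim, first draw $O(\epsilon^{-1}\log(1/\delta))$ examples, and output $\emptyset$ if at most an $\epsilon/2$ fraction are positive. With probability $1-\delta/2$, this test stops if $\mu<\epsilon/4$ and continues if $\mu>\epsilon$. The empty hypothesis has loss $\mu$. ∎

## 5 Tight Sample Complexity for Halfspaces

**Theorem 5.1 (Halfspaces).** *There are universal constants $d_0,\epsilon_0,\delta_0>0$ such that the following holds. Let $d\ge d_0$, $1/\sqrt d\le r\le1$, $0\le\epsilon\le\epsilon_0$ and $0<\delta\le\delta_0$. Put $\ell=\min\{d,\log(1/\epsilon)\}$, with $\ell=d$ if $\epsilon=0$. The sample complexity $M$ of learning $\mathcal H$ with improvements satisfies*
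$$c\,\frac{\sqrt{d\ell}}r\ \le\ M\ \le\ C\,\frac{\sqrt{d\ell}}r\log\frac1\delta.$$

When $m\ll d$, a good hypothesis need not pin down the target, so Lemma 3.1 does not apply. A learner might also try to prevent sideways moves by accepting only a sparse set of points. The next lemma rules this out. If a random agent is close to a set, then the set contains a point that is almost as close and is displaced against a given random direction.

**Lemma 5.2.** *Let $\mathbb R^d=L\oplus E$ be an orthogonal decomposition. Let $x\sim N(0,I_d)$ and $g\sim N(0,I_E)$ be independent. Let $Q$ be a nonempty compact set of unit vectors, $F(x)=\max_{y\in Q}\langle x,y\rangle$, and $0<\tau\le1$. There are $y\in Q$ and $Z\ge0$, both functions of $(x,g)$, with $\mathbb EZ^2\le2$ and*
$$\langle g,y\rangle\le-(F(x)-|x_L|)\sin\tau+2Z,\tag{2}$$
$$\langle x,y\rangle\ge F(x)\cos\tau-\tfrac12\tau^2|x_L|-2\tau Z.\tag{3}$$

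*Proof.* Put $x_t=x_L+x_E\cos t-g\sin t$ and $g_t=x_E\sin t+g\cos t$. For each $t$, the pair $(x_t,g_t)$ has the law of $(x,g)$. Let $y_t$ be a maximizer defining $F(x_t)$, chosen as a function of $x_t$. It is independent of $g_t$, so $\mathbb E\langle g_t,y_t\rangle^2\le1$.

The function $t\mapsto F(x_t)$ is Lipschitz, with derivative $-\langle g_t,y_t\rangle$ almost everywhere. Hence $\mathbb E(F(x_\tau)-F(x))^2\le\tau^2$. Take $y=y_\tau$ and
$$Z=\max\{|\langle g_\tau,y\rangle|,\ |F(x_\tau)-F(x)|/\tau\}.$$
Inverting the rotation gives
$$\langle g,y\rangle=-(F(x_\tau)-\langle x_L,y\rangle)\sin\tau+\langle g_\tau,y\rangle\cos\tau,$$
$$\langle x,y\rangle=F(x_\tau)\cos\tau+(1-\cos\tau)\langle x_L,y\rangle+\langle g_\tau,y\rangle\sin\tau.$$
These imply (2) and (3). ∎

We apply the lemma with $L$ the span of the sample and $g$ the unseen part of the target.

**Lemma 5.3.** *There are $c_0,C_0>0$ such that the following holds for $1\le m\le c_0d$ and $C_0/\sqrt d\le r\le1$. Against a uniformly random halfspace, every learner with $m$ examples has loss at least $c_0\exp(-C_0m^2r^2/d)$ with probability at least $c_0$.*

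*Proof.* We take $c_0$ small and $C_0$ large as needed. Draw the normal $w$ from $N(0,I_d)$. Let $L$ be the span of the sample, $E=L^\perp$, $b=w_L$, $g=w_E$, $\beta=|b|$ and $u=b/\beta$. With probability at least $3/4$ we have $0<\beta\le2\sqrt m$.

Fix such a sample and $b$, together with the learner's coins. The labels depend on $w$ only through $b$. So $P$ is now fixed, while $g\sim N(0,I_E)$. Call $\langle b,y\rangle$ the *height* of $y$.

Call a Gaussian agent $x$ *typical* if
$$\sqrt d/2\le|x|\le2\sqrt d,\qquad|x_L|\le|x|/4,\qquad|\langle u,x\rangle|\le3.$$
Typical agents have mass at least $0.9$. Call a typical agent *simple* if it lies in $P$, or reaches no point of $\bar P$, or reaches a point of $\bar P$ of height at most $3$.

**Simple agents.** Each simple agent is misclassified with probability at least $p=\Phi(-12)$ over $g$. In the first two cases, $|\langle b,x\rangle|\le3\beta\le|x_E|$, so each sign of $\langle w,x\rangle$ has probability at least $\Phi(-1)$. In the third case, $\cos r>1/2$ gives $\langle x_E,y\rangle\ge|x|/4$ for the point $y$ that is reached. Hence $|y_E|\ge1/4$, and $\langle w,y\rangle<0$ with probability at least $p$.

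If simple agents have mass at least $0.1$, the loss is at least $p/20$ with probability at least $p/20$, and we are done. So assume that typical, non-simple agents have mass at least $0.8$.

**A false positive at each height.** Put $h_j=3\cdot2^j$. For $j\ge1$, let $Q_j$ consist of the points of $\bar P$ with height in $[h_{j-1},h_j]$. Apply Lemma 5.2 to each nonempty $Q_j$ with $\tau_j=48h_j/\sqrt d$, obtaining $F_j,y_j,Z_j$. Here $\tau_j\le1$ because $h_j\le2\beta$.

Since $\sum_{j\ge1}2/h_j^2<0.1$, with probability at least $0.7$ over $(x,g)$, the agent is typical and non-simple and $Z_j<h_j$ for all $j$. Fix such a pair. Whenever $x$ reaches a point of $Q_j$, we have $F_j(x)-|x_L|\ge\sqrt d/8$. With $A=3000$, we then get
$$\langle w,y_j\rangle<h_j-3h_j+2h_j=0,\qquad\langle x,y_j\rangle\ge F_j(x)-\frac{Ah_j^2}{\sqrt d},\qquad h_j\le4\beta r.\tag{4}$$
The first two bounds come from (2) and (3). The third holds because each point $y$ reached by $x$ has $\langle u,y\rangle\le r+6/\sqrt d\le2r$.

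**A head start brings the false positive within reach.** Put $T=1+64Amr/\sqrt d$, so that $T\le r\sqrt d/8$. We claim that either $x$ is misclassified, or $x+tu$ is misclassified for all $t$ in some unit subinterval of $[0,T]$.

Suppose first that a point of $P$ lies within angle $r/2$ of $x$. It belongs to some $Q_j$, and
$$F_j(x)\ge|x|\cos(r/2)\ge|x|\cos r+r^2\sqrt d/8.$$
By (4), $Ah_j^2/\sqrt d\le64Ac_0r^2\sqrt d<r^2\sqrt d/8$. So $x$ reaches $y_j$ and is misclassified.

Otherwise, choose $j$ such that $x$ reaches a point of $Q_j$. Put $t_j=4A\beta h_j/\sqrt d$, which is at most $T-1$, and let $t\in[t_j,t_j+1]$. The angle between $x$ and $x+tu$ is at most $\arcsin(r/4)<r/2$, so $x+tu\notin P$. Since $\beta^2\le4c_0d$,
$$|x+tu|-|x|\le\frac{t(6+t)}{\sqrt d}\le\frac{th_j}{4\beta}.$$
Using (4) and $\langle u,y_j\rangle\ge h_j/(2\beta)$, we get
$$\langle x+tu,y_j\rangle>|x|\cos r-\frac{Ah_j^2}{\sqrt d}+\frac{th_j}{2\beta}\ge|x|\cos r+\frac{th_j}{4\beta}\ge|x+tu|\cos r.$$
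So $x+tu$ reaches $y_j$, which proves the claim.

**Conclusion.** With probability at least $0.4$ over $g$, at least half of all agents are typical and satisfy the claim. The shift $x\mapsto x+tu$ lowers the Gaussian density of a typical agent by a factor of at most $e^{3t+t^2/2}$. Integrating over $t\in[0,T]$ gives, for such $g$,
$$\tfrac12\le\big(1+Te^{3T+T^2/2}\big)\,\mathrm{Loss}(P,H_w).\qquad∎$$

*Proof of Theorem 5.1.* Put $\theta=r\sqrt{d/\ell}$, so that the claimed rate is $d/\theta$. By the choice of $d_0$ and $\epsilon_0$, we may assume that $\ell$ is large.

**Upper bound.** If $\theta$ exceeds a large constant, then $\ell<d$, and Theorem 4.4 applies with $\mu_0=1/2$.

Otherwise we use a shifted consistent halfspace, as in [ABN+25]. By [BL13], with probability $1-\delta$, every halfspace consistent with $O((d+\log(1/\delta))/\vartheta)$ uniform examples is within angle $\vartheta$ of the target. So the allowed sample size yields a unit vector $u$ with $|u-w|\le\min\{\theta,1\}/10$. Accept the points of latitude at least $r/2$.

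Consider an agent with $|\langle w-u,x\rangle|\le r/4$. If it is positive, its latitude is at least $-r/2$, so it can be accepted. Every accepted $y\in\Delta(x)$ satisfies
$$\langle w,y\rangle=\langle u,y\rangle+\langle w-u,x\rangle+\langle w-u,y-x\rangle\ge\sin(r/2)-r/4-r/10>0.$$
Such agents are therefore classified correctly. If $\ell<d$, the remaining agents have mass at most $2e^{-100\ell/32}\le\epsilon$. If $\ell=d$, there are none, because $|u-w|\le r/10$.

**Lower bound for $\theta>1/20$.** Here $r\sqrt d=\theta\sqrt\ell\ge C_0$. Take $m=\lfloor cd/\theta\rfloor$ with $c$ small. Lemma 5.3 gives loss at least $c_0e^{-C_0c^2\ell}>e^{-\ell}\ge\epsilon$ with probability at least $c_0$. We choose $\delta_0<c_0$.

**Lower bound for $\theta\le1/20$.** Let $w,w'$ be at angle $\vartheta\ge20\theta$. Whatever $P$ is, an agent with $\langle w,x\rangle>0$ and $\langle w',x\rangle<-r$ is misclassified under one of these two targets.

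Project $x$ onto a plane containing $w$ and $w'$. The direction of the projection is uniform and independent of its length $R$, and $\mathbb P(R>t)=(1-t^2)^{(d-2)/2}$. In the middle third of the sector where $\langle w,x\rangle>0>\langle w',x\rangle$, we have $\langle w',x\rangle\le-R\vartheta/4$. Since $4r/\vartheta\le\frac15\sqrt{\ell/d}$, the agents above have mass at least
$$\frac{\vartheta}{6\pi}e^{-\ell/25}\ge\ell^{-1/2}e^{-\ell/25}>2\epsilon.$$
So the targets for which a given $P$ has loss at most $\epsilon$ lie in a cap of radius $20\theta$. Lemma 3.1 gives $m\ge cd/\theta$. ∎

## 6 The Exact Learning Curve

For fixed $r$, we can identify the constants. Define
$$\lambda(\mu)=\frac{\gamma(\mu)^2}{\mu(1-\mu)}=\frac{\sin^4(\pi\mu)}{2\pi\mu(1-\mu)},\qquad\mathcal E(\mu,s)=\min_{t\in\mathbb R}\big[\mu\Phi(t)+1-\Phi(t+s)\big].$$
For $s>0$, the minimum is attained at $t(\mu,s)=\log(1/\mu)/s-s/2$, and it is at most $\mu$.

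The formula describes three groups of agents, according to their standardized initial score. Those below $t$ are rejected, although a $\mu$ fraction of them are qualified. Those in $[t,t+s]$ improve successfully. Those above $t+s$ have enough spare effort to reach a false positive.

**Theorem 6.1 (Learning curve).** *Fix $r\in(0,\pi/2)$ and $\alpha>0$, and put $s(\mu)=\frac12\alpha\lambda(\mu)\tan r$. Let $\mathrm{Risk}_d$ denote the minimax expected loss with $m=\lfloor\alpha\sqrt d\rfloor$ examples, over all learners. Then*
$$\lim_{d\to\infty}\mathrm{Risk}_d(\mathcal H)=\mathcal E\Big(\frac12,\frac{\alpha\tan r}\pi\Big),\qquad\lim_{d\to\infty}\mathrm{Risk}_d(\mathcal C)=\sup_{0<\mu\le1/2}\mathcal E(\mu,s(\mu)).$$
*Both limits are attained by one linear-time learner that outputs a spherical cap.*

*Proof.* See Appendix B. ∎

**Remark 6.2.** As $s\to\infty$, we have $\mathcal E(1/2,s)=e^{-(1+o(1))s^2/8}$. So for halfspaces, limiting loss $\epsilon$ corresponds to $\alpha\sim\pi\sqrt{8\log(1/\epsilon)}\cot r$ as $\epsilon\to0$.

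For convex sets, it corresponds to $\alpha=\Theta(\epsilon^{-3}\sqrt{\log(1/\epsilon)}\cot r)$, the same dependence on $\epsilon$ as in Theorem 4.4. For sufficiency, use $\lambda(\mu)=\Theta(\mu^3)$ and $\mathcal E(\mu,s)\le\min\{\mu,2\Phi(-s/2)\}$. For necessity, $\mathcal E(2\epsilon,s)\le\epsilon$ forces $t\le0$, and hence $\Phi(-s)\le\epsilon$.

## 7 Discussion

When agents can improve, a direction only weakly correlated with the target is enough for accurate classification, and $\sqrt d$ examples can replace $d$. The optimal classifier has false positives, but leaves most agents too little spare effort to reach them. Spare effort is also the obstacle to every other classifier, which accounts for both the exponent $1/2$ and the exact curve.

We have not optimized the dependence on $\delta$. We also leave open the sample complexity of convex sets when $r\sqrt d$ is below the threshold in Theorem 4.4, and the case of distributions without rotational symmetry.

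## A Missing Proofs from Section 4

### A.1 Proof of Lemma 4.2

A wedge of measure $\mu$ has opening angle $2\pi\mu$. Polar coordinates give
$$\langle w,\zeta_K\rangle=\sqrt{\pi/2}\cdot\frac{1-\cos2\pi\mu}{2\pi}=\gamma(\mu).$$
This also covers $\mu=1/2$, so assume $\mu<1/2$.

We use the following dilation inequality, whose case $b\ge0$ is due to Landau and Shepp [LS70]. *If a closed convex set $B$ has Gaussian measure at least $\Phi(b)$, then $kB$ has measure at least $\Phi(kb)$ for every $k\ge1$.*

To see it, write $kB=B+(k-1)B$. If $b\ge0$, separation shows that $B$ contains the centered ball of radius $b$, and Gaussian isoperimetry gives the claim. If $b<0$, separation shows that $B$ contains a point $q$ with $|q|\le|b|$, so $kB\supseteq B+(k-1)q$. By the Neyman–Pearson lemma, a translation lowers $\Phi^{-1}$ of the Gaussian measure by at most the length of the translation. This again gives the claim.

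Now take $w=e_1$. The slice of the cone $K$ at $x_1=t>0$ is $t$ times its slice at $x_1=1$. Let $p(t)$ be its Gaussian measure. Choose $a\in\mathbb R$ so that the wedge $\{x_1\ge0,\ x_2\le ax_1\}$ has measure $\mu$, and put $D(t)=p(t)-\Phi(at)$. Then $\int_0^\infty D\,d\Phi=0$.

By the dilation inequality, $D$ stays nonnegative once it is nonnegative. So there is $t_0\ge0$ with $(t-t_0)D(t)\ge0$ for all $t>0$. Therefore
$$\langle w,\zeta_K\rangle-\gamma(\mu)=\int_0^\infty(t-t_0)D(t)\,d\Phi(t)\ge0.\qquad∎$$

### A.2 Proof of Lemma 4.3

We have $\mathbb EV=m\zeta_K$. Since $|f_i-\rho|\le1$, symmetrization and the contraction principle give
$$\mathbb E\sup_{w\in K^*}|\langle w,V-m\zeta_K\rangle|\le2\sqrt m\ \mathbb E\sup_{w\in K^*}|\langle w,g\rangle|.$$
Let $D(g)$ be the Euclidean distance from $g$ to the cone $K$. The last supremum is at most $D(g)+D(-g)$. Gaussian concentration gives $\mu=\mathbb P(D=0)\le e^{-(\mathbb ED)^2/2}$, which proves the first claim.

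Let $Y_i=(f_i-\rho)x_i-\zeta_K$. The label is independent of the radius, so $\mathbb E|Y_i|^2=v^2d-|\zeta_K|^2$. Also $\mathbb E|Y_i|^4\le Cd^2$ and $\mathrm{Cov}(Y_i)\preceq I$. Thus $\sum_i|Y_i|^2$ has variance at most $Cmd^2$, and $\sum_{i\ne j}\langle Y_i,Y_j\rangle$ has mean zero and variance at most $2m^2d$. This proves the second claim.

Finally, Jensen's inequality conditional on $g\in K$ gives $e^{t|\zeta_K|/\mu}\le e^{t^2/2}/\mu$. Taking $t=|\zeta_K|/\mu$ proves the third. ∎

## B Missing Proofs from Section 6

Limits are taken as $d\to\infty$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote bounds in probability, and "w.h.p." means with probability $1-o(1)$. Implied constants may depend on the fixed parameters.

### B.1 Proof of Theorem 6.1: Upper Bound

Let $\hat\mu$ be the fraction of positives among the first $\lceil\sqrt m\rceil$ examples, truncated at $1/2$. If $\hat\mu=0$, reject everyone. Otherwise, form $V$ from the remaining examples with $\rho=\hat\mu$. Put $u=V/|V|$ and $\hat t=t(\hat\mu,s(\hat\mu))$, and accept the points of latitude at least $r+\hat t/\sqrt d$.

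By passing to subsequences, it suffices to consider targets $K=K_d\in\mathcal C$ whose measures converge to some $\mu$. If $\mu=0$, then $\hat t\to\infty$ in probability, where we set $\hat t=\infty$ if $\hat\mu=0$. Almost all agents are then negative and rejected, so the expected loss tends to zero.

Suppose $\mu>0$. Put $s=s(\mu)$ and $t=t(\mu,s)$, so that $\hat t\to t$ in probability. Lemmas 4.2 and 4.3 give
$$\min_{w\in K^*}\langle w,V\rangle\ge(1-o_{\mathbb P}(1))\,m\gamma(\mu),\qquad|V|=(1+o_{\mathbb P}(1))\sqrt{\mu(1-\mu)md}.$$
So the depth $\kappa$ of $u$ satisfies
$$\kappa\tan r\ge(1-o_{\mathbb P}(1))\,d^{-1/4}\sqrt{2s\tan r}.$$

Let $x$ be a Gaussian agent and $z=\langle u,x\rangle$. Its latitude is $(z+o_{\mathbb P}(1))/\sqrt d$, and its angular distance from $K$ is $O_{\mathbb P}(d^{-1/2})$. Fix a small $\eta>0$.

If $t+\eta\le z\le t+s-\eta$, then w.h.p. the agent can be accepted, and all its accepted destinations have $\psi=r+o(1)$ and $r+\varphi-\psi\le(s-\eta/2)/\sqrt d$. Inequality (1) then holds, so the agent is classified correctly.

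If $z<t-\eta$, then w.h.p. the agent is rejected, which is an error only if $x\in K$. When $\kappa\ge0$ we have $u\in K$, so $\mathbf 1_K$ is nondecreasing along each line parallel to $u$. Chebyshev's association inequality on these lines bounds the mass of $\{z<t\}\cap K$ by $\sigma(K)\Phi(t)$.

The expected loss is thus at most $\mu\Phi(t)+1-\Phi(t+s)+O(\eta)+o(1)$. Letting $\eta\to0$ proves both upper bounds. ∎

### B.2 Proof of Theorem 6.1: Lower Bound

Fix $\mu\in(0,1/2]$, and write $\gamma,\lambda,s$ for their values at $\mu$. We show that every learner has expected loss at least $\mathcal E(\mu,s)-o(1)$ against a uniformly rotated wedge of measure $\mu$. This proves both lower bounds, since $\mu=1/2$ gives halfspaces.

Write $K=\{x:Wx\in K_0\}$. Here $K_0$ is a fixed planar wedge, and $W$ is a uniformly random $2\times d$ matrix with orthonormal rows. We choose $K_0$ so that the first row $w$ of $W$ is an inner facet normal of $K$.

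Let $X$ be the $m\times d$ Gaussian matrix of examples and $f$ the vector of labels. Let $\mathcal S$ consist of $X$, $f$ and the learner's coins. Let $L$ be the row space of $X$, $E=L^\perp$ and $G=XX^\top$. Finally, let $x$ be an independent Gaussian agent.

**Step 1: What the sample reveals.** Put $\Xi=XW^\top$, $\xi=Xw$ and $\bar\xi=\mathbb E[\xi\mid f]$. Given $f$, the coordinates $\xi_i$ are independent, with variances at most $1/\mu$. By Lemma 4.2, their means are $\bar\xi_i=\gamma(f_i-\mu)/(\mu(1-\mu))$.

We have $w_L=X^\top G^{-1}\xi$. Define
$$b=\sqrt d\,X^\top G^{-1}\bar\xi,\qquad\beta=|b|,\qquad u=b/\beta.$$
These are functions of $\mathcal S$. Since $m=o(d)$, all singular values of $X$ are $(1+o_{\mathbb P}(1))\sqrt d$. Therefore
$$\beta^2=(1+o_{\mathbb P}(1))\lambda m,\qquad\frac{\beta^2\tan r}{2\sqrt d}=s+o_{\mathbb P}(1).\tag{5}$$

Given $(X,\Xi)$, the direction of $w_E$ is uniform in $E$. Multiply this direction by an independent Gaussian radius to obtain $g$, which is conditionally $N(0,I_E)$. Then
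$$\sqrt d\,\langle w,y\rangle=\langle b,y\rangle+R(y)+\chi\langle g,y\rangle,\qquad R(y)=\langle\xi-\bar\xi,\sqrt d\,G^{-1}Xy\rangle,\tag{6}$$
where $\chi=\sqrt d\,|w_E|/|g|=1+o_{\mathbb P}(1)$.

To control $R$, define a law $\mathbb Q$ that keeps $(\mathcal S,x,g)$ and redraws $\xi$ from its conditional law given $f$ alone. Let $y$ be any function of $(\mathcal S,x,g)$. When the singular values of $X$ are at least $\sqrt d/2$,
$$\mathbb E_{\mathbb Q}[R(y)^2\mid\mathcal S,x,g]\le4|y_L|^2/\mu.\tag{7}$$

We next compare the true law $\mathbb P$ with $\mathbb Q$. In terms of mutual information,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(\xi;X\mid f)\le I(\Xi;X)=I(\Xi;G).$$
The last equality holds by rotation invariance: given $(\Xi,G)$, the matrix $X$ is uniform among matrices with Gram matrix $G$.

Now $G$ is $\Xi\Xi^\top$ plus an independent Wishart matrix with $d-2$ degrees of freedom. So $I(\Xi;G)=J(d)-J(d-2)$, where $J(n)$ is the differential entropy of a standard $m\times m$ Wishart matrix with $n$ degrees of freedom. The standard formula is
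$$J(n)=\mathrm{const}_m+\Lambda(n)-(n-m-1)\Lambda'(n)+\frac{nm}2,\qquad\Lambda(n)=\sum_{i=1}^m\log\Gamma\Big(\frac{n+1-i}2\Big).$$
Since $(\log\Gamma)''(a)\ge1/a$, we have $\Lambda''(n)\ge m/(2n)$. Hence $J'(n)\le m(m+1)/(2n)$ for $n\ge m+1$, and
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{m(m+1)}{d-2}=O(1).$$
Every event $A$ satisfies $\mathbb P(A)\log(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Thus
$$\mathbb Q(A_d)\to0\quad\Longrightarrow\quad\mathbb P(A_d)\to0.\tag{8}$$

**Step 2: Spare effort leads to a false positive.** Fix $\eta\in(0,1)$, and put $h_j=d^{1/20}(1+\eta)^j$. Define the layers
$$Q_0=\{y\in\bar P:\langle b,y\rangle\le h_0\},\qquad Q_j=\{y\in\bar P:h_{j-1}\le\langle b,y\rangle\le h_j\}\quad(j\ge1).$$
Call the layers with $j\ge1$ *high*. Let $F_j(x)=\max_{y\in Q_j}\langle x,y\rangle$, with value $-\infty$ if $Q_j$ is empty. Let $S_j(x)=F_j(x)-|x|\cos r$. We claim that w.h.p., simultaneously for all $j\ge0$,
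$$S_j(x)\ge\frac{(1+\eta)^3h_j^2}{2\sqrt d\cos r}\quad\Longrightarrow\quad x\text{ reaches some }y\in\bar P\text{ with }\langle w,y\rangle<0.\tag{9}$$

By (5), w.h.p. there are $O(\log d)$ nonempty layers, each with $h_j=O(d^{1/4})$. Conditionally on $\mathcal S$, apply Lemma 5.2 to each of them with $\tau_j=(1+\eta)h_j/(\sqrt d\cos r)=o(1)$. Chebyshev's inequality and a union bound, together with (7) and (8), show that w.h.p. all $Z_j$ and $|R(y_j)|$ are at most $d^{1/40}=o(h_0)$. Also, w.h.p., $|x|=(1+o(1))\sqrt d$, $|x_L|=o(\sqrt d)$ and $\chi=1+o(1)$.

On these events, suppose the premise of (9) holds. Then (2) and (6) give
$$\sqrt d\,\langle w,y_j\rangle\le h_j-(1+\eta-o(1))h_j<0,$$
while (3) gives
$$\langle x,y_j\rangle-|x|\cos r\ge(1-o(1))S_j(x)-(1+o(1))\frac{(1+\eta)^2h_j^2}{2\sqrt d\cos r}>0.$$
This proves (9).

**Step 3: The lowest layer does no better than rejection.** Let $A$ be any event determined by $(\mathcal S,x)$ on which $x\notin P$ and $x$ reaches no high layer. We claim that
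$$\mathbb P(A\text{ and }x\text{ is misclassified})\ge\mu\,\mathbb P(A)-o(1).\tag{10}$$
Put $\omega=d^{-0.39}$. We split $A$ into three parts.

*Case $S_0(x)>\omega$.* The threshold in (9) for $j=0$ is $O(d^{-0.4})$. So the agent is misclassified, outside an event of probability $o(1)$.

*Case $S_0(x)\le0$.* The agent is almost surely rejected, so it is misclassified if $Wx\in K_0$. Since $\mathbb E|Wx_L|^2=2m/d$, we have $Wx=Wx_E+o_{\mathbb P}(1)$.

Let $\tilde x$ be a fresh Gaussian vector. Given $(\mathcal S,x)$, the law of $W$ is invariant under rotations of $E$. So $Wx_E$ has the same conditional law as
$$\frac{|x_E|}{|\tilde x_E|}W\tilde x_E=W\tilde x+o_{\mathbb P}(1).$$
The vector $W\tilde x$ is standard Gaussian and independent of $(\mathcal S,x)$. As $K_0$ has Gaussian measure $\mu$ and a null boundary, (10) holds on this part.

*Case $0<S_0(x)\le\omega$.* Let $B$ be the event $\{0<S_0(x)\le\omega\}$, and let $y^\circ$ be the maximizer defining $F_0(x)$. We first show that every unit vector $e$ determined by $\mathcal S$ satisfies
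$$\mathbb E\big[\mathbf 1_B|\langle y^\circ,e\rangle|\ \big|\ \mathcal S\big]\le3\omega.\tag{11}$$

Write $x=x^\perp+ze$ with $x^\perp\perp e$. Outside an event of probability $o(\omega)$, we have $|z|\le\log d$ and $|x^\perp|\ge\sqrt d/2$, and hence $0\le|x|-|x^\perp|\le\omega$. For fixed $x^\perp$, the event $B$ then confines $F_0(x)$ to an interval of length $2\omega$.

The function $z\mapsto F_0(x^\perp+ze)$ is convex, with derivative $\langle y^\circ,e\rangle$ almost everywhere. It has at most two monotone pieces, so the integral of $|\langle y^\circ,e\rangle|$ over the relevant $z$ is at most $4\omega$. The Gaussian density is below $1/2$, which proves (11).

Taking $e=u$ in (11) gives $\mathbf 1_B\langle b,y^\circ\rangle=o_{\mathbb P}(1)$, because $\beta\omega=o_{\mathbb P}(1)$. Averaging (11) over unit vectors $e\in L$ gives $\mathbb E[\mathbf 1_B|y^\circ_L|]=O(\sqrt m\,\omega)=o(1)$. By (7) and (8), it follows that $\mathbf 1_BR(y^\circ)=o_{\mathbb P}(1)$.

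So on $B$, equation (6) reads $\sqrt d\langle w,y^\circ\rangle=\langle g,y^\circ\rangle+o_{\mathbb P}(1)$. Given $(\mathcal S,x)$, the variable $\langle g,y^\circ\rangle$ is a centered Gaussian with variance $1-|y_L^\circ|^2$. The agent reaches $y^\circ$, so (10) holds on this part with $1/2\ge\mu$ in place of $\mu$.

**Step 4: High layers help only within a window of length $s$.** Put $s'=(1+\eta)^6s$, and write $x=x^\perp+zu$ with $x^\perp\perp u$. Let $t_0$ be the infimum of all $t\in[-\log d,\log d]$ for which $x^\perp+tu$ reaches a high layer, with $t_0=\infty$ if there is none. Then $t_0$ is a function of $(\mathcal S,x^\perp)$, and $z$ is an independent standard Gaussian. W.h.p., $|z|\le\log d$ and $|x^\perp|\ge\sqrt d/2$.

Suppose $z>t_0+s'$. Then there is $t\in[-\log d,z-s')$ such that $x^\perp+tu$ reaches some $y\in Q_j$ with $j\ge1$. That agent has latitude $o(1)$, so
$$h_{j-1}\le\beta\langle u,y\rangle\le\beta(\sin r+o(1)).$$
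Moving from $x^\perp+tu$ to $x$ increases the inner product with $y$ by at least $s'h_{j-1}/\beta$. It changes the norm by at most $\log^2d/\sqrt d$. Using (5), we obtain w.h.p.
$$S_j(x)\ge\frac{s'h_{j-1}}\beta-\frac{\log^2d}{\sqrt d}\ge(1-o(1))\frac{(1+\eta)^6h_{j-1}^2}{2\sqrt d\cos r}\ge\frac{(1+\eta)^3h_j^2}{2\sqrt d\cos r}.$$
By (9), $x$ is misclassified unless it lies in $P$.

**Step 5: Adding up.** Let $\mathcal G$ be the event $\{\sigma(P)\le1/d\}$, which is determined by $\mathcal S$. On $\mathcal G$, agents in $P$ have negligible mass. Agents with $-\log d\le z<t_0$ fall under (10), and those with $z>t_0+s'$ fall under Step 4. Hence
$$\mathbb P(\mathcal G\text{ and }x\text{ is misclassified})\ge\mathbb E\big[\mathbf 1_{\mathcal G}\big(\mu\Phi(t_0)+1-\Phi(t_0+s')\big)\big]-o(1)\ge\mathcal E(\mu,s')\,\mathbb P(\mathcal G)-o(1).$$

Off $\mathcal G$, concentration puts all but an $o(1)$ fraction of agents within angle $r/2$ of $P$. These agents have $S_j(x)=\Omega(\sqrt d)$ for some $j$, whereas the thresholds in (9) are $O(1)$ w.h.p. So, outside an event of probability $o(1)$, every negative agent is misclassified, whether or not it lies in $P$. This contributes at least $(1-\mu)\mathbb P(\mathcal G^c)-o(1)$, and $1-\mu\ge\mu\ge\mathcal E(\mu,s')$.

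The expected loss is therefore at least $\mathcal E(\mu,s')-o(1)$. Since $\mathcal E$ is continuous in $s$, letting $\eta\to0$ completes the proof. ∎
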